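# The Sharp Cost of Steering a Planar Flow from a Thin Layer along the Wall, and Peak Control at Vanishing Viscosity

Claude

*Autonomous unpublished manuscript*

**Summary.** An incompressible fluid fills a smooth, bounded, simply connected planar domain which is not a disc. The control is a force confined to an arbitrarily thin neighborhood of the whole boundary. We prove that the least value of $\int_0^T\|u\|^2dt$ needed to steer the Euler equations from a smooth state $y_0$ arbitrarily close to a smooth state $y_1$ is $(\|y_1\|-\|y_0\|)^2/T+o(1/T)$ as $T\to\infty$. The energy inequality is thus asymptotically the only obstruction, although no force acts in the interior. As a consequence, we determine the global optimal value of the peak control problem for the no-slip Navier–Stokes equations with convex rewards. The viscosity tends to zero first, and then either the horizon or the budget tends to infinity.

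## 1 Introduction

Court, Kunisch and Pfeiffer [8] study control problems in which a function of the state is maximized at a free time $\tau$, under a bound on the energy of the control. Their main example is the planar Navier–Stokes system, with a force acting in a subdomain $\omega$:

$$
\begin{cases}
\displaystyle \mathcal J_\nu(T,\gamma)=\sup_{\tau\in[0,T],\ u}\ -\alpha\int_0^T\|u\|^2dt+\phi_1(y(\tau))+\phi_2(y(T)),\\[2mm]
\text{subject to: }\ \dot y+y\cdot\nabla y-\nu\Delta y+\nabla p=\mathbf 1_\omega u,\quad \operatorname{div}y=0,\\[1mm]
\displaystyle\qquad\qquad\quad y|_{\partial\Omega}=0,\quad y(0)=y_0,\quad \int_0^T\|u\|^2dt\le\gamma .
\end{cases}\tag{1}
$$

They prove existence for quadratic rewards and derive local optimality conditions. Such conditions do not say how high the peak can be. The basic global estimate is the energy inequality

$$\|y(t)\|\le\|y_0\|+\sqrt{\gamma t}.\tag{2}$$

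Equality in (2) requires the force to be parallel to the velocity, so that all the kinetic energy must lie in $\omega$. One would therefore expect (2) to be far from sharp when $\omega$ is thin and the initial flow, or the reward, is located elsewhere.

We show that it is asymptotically sharp, in every direction of the state space. We assume that $\Omega$ is smooth, bounded, simply connected and not a disc, and that $\omega$ contains a neighborhood of the whole wall. Over a long horizon, an ideal fluid can then be steered approximately between any two smooth states at the cost dictated by their energies (Theorem 1). In particular, states of equal energy are joined by forces that are arbitrarily small in $L^1(0,T;L^2(\omega))$. For convex rewards this gives the limit of (1) when $\nu\to0$ and then the horizon or the budget becomes large (Theorem 2).

Global controllability of fluids goes back to Coron [5, 6]; see also [7] and the recent preprint [17]. Coron's return method allows much smaller control regions than ours. It superposes a strong through-flow on the fluid and does not identify the minimal cost. When the control surrounds the whole wall, controllability itself is easy, and the content of our result is the cost.

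Control by small forces was introduced by Shnirelman [14], whose work is the closest to ours. He joins parallel flows of equal energy and momentum in a channel by forces that are small in $L^1(0,T;L^2)$, and he has announced a corresponding statement for general flows on the torus. His forces may act anywhere in the fluid. For the general question of the sharpness of a priori bounds on extreme flows, we refer to [12].

The proof has two independent parts.

- Any smooth flow can be brought to rest by an arbitrarily weak force near the wall, while its energy never rises noticeably. This rests on a compactness argument in the spirit of LaSalle's principle.
- A weak force in $\omega$ can be exerted by the fluid itself. We use a *glider*, a thin sliver of fluid of area $\varepsilon^2$ and speed of order $1/\varepsilon$. It pushes on its surroundings through the pressure, and it stores or returns the corresponding work. Only changes of the total energy have to be paid for.

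The use of a Reynolds stress in place of a force is classical in convex integration [9]. Producing it by the time average of fast moving blocks, with a corrector for the oscillating part, is an idea of [1, 2]. Here the error must be small in $L^2$ and must vanish identically outside $\omega$. That vortex sheets can be smoothed at negligible cost is used in [14]. The way the glider gains energy is Rayleigh's dynamic soaring [13].

Section 2 contains the setting and the results. Sections 3 and 4 carry out the two parts of the proof. They are combined in Section 5.

**Notation.** The spatial $L^2$-norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The space-time $L^2$-norm is $\|\cdot\|_{L^2}$. We write $\nabla^\perp\psi=(\partial_2\psi,-\partial_1\psi)$, so that $\operatorname{curl}\nabla^\perp\psi=-\Delta\psi$.

## 2 Formulation of the problem

### 2.1 Setting

Let $d(x)=\operatorname{dist}(x,\partial\Omega)$. The following assumptions hold throughout.

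**A1** The domain $\Omega\subset\mathbb R^2$ is bounded, simply connected, of class $C^\infty$, and is not a disc.

**A2** The open set $\omega\subset\Omega$ contains $\{x\in\Omega: d(x)<4\sigma\}$ for some $\sigma>0$.

Since controls can be extended by zero, we may assume that $\omega=\{d<4\sigma\}$. We take $\sigma$ so small that $\omega$ is a smooth connected collar and the sets $\Omega_j=\{d>j\sigma\}$, $1\le j\le4$, are smooth and simply connected. We fix $\chi_1\in C_c^\infty(\Omega)$ equal to $1$ on $\overline{\Omega_1}$.

Let $\mathcal D$ be the space of smooth solenoidal fields with compact support in $\Omega$. Let $X$ be its closure in $L^2$, and $\mathbb P$ the orthogonal projection onto $X$. Every $y\in X$ has a stream function $\psi\in H^1_0(\Omega)$, with $y=\nabla^\perp\psi$. The control space is $U=L^2(\omega)^2$.

A function on $[0,T]\times\overline\Omega$ is *regular* if it is continuous, and smooth up to the boundary on each closed interval of a finite partition of $[0,T]$. A *trajectory* is a pair $(y,u)$, with $y$ regular, $y(t)\in X$ and $u\in L^\infty(0,T;U)$, such that

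$$\mathcal E(y):=\mathbb P(\dot y+y\cdot\nabla y)=\mathbb P(\mathbf 1_\omega u).$$

Trajectories can be concatenated. They can also be reversed, as $(-y(T-t),u(T-t))$, and rescaled, as $(\lambda y(\lambda t),\lambda^2u(\lambda t))$. They satisfy $\frac12\frac d{dt}\|y\|^2=\langle u,y\rangle$, and hence

$$\sqrt T\,\|u\|_{L^2}\ge\big|\|y(T)\|-\|y(0)\|\big|.\tag{3}$$

We use the classical theory of the planar Euler equations [11, 15, 16]. Solutions with bounded vorticity are global and unique. Smooth data give smooth solutions, which depend in a locally Lipschitz way on the data and the force in Sobolev norms, with the loss of one derivative.

### 2.2 Main results

**Theorem 1.** *Assume A1 and A2. For every $\eta>0$ there exists $T_\eta$, depending only on $\eta$, $\Omega$ and $\omega$, with the following property. Let $y_0,y_1\in X\cap C^\infty(\overline\Omega)^2$ have vorticities bounded in absolute value by $M>0$, and let $T\ge T_\eta/M$. Then for every $\mu>0$ there is a trajectory such that*

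$$y(0)=y_0,\qquad \|y(T)-y_1\|_{C^1}\le\mu,\qquad \sqrt T\,\|u\|_{L^2}\le\big|\|y_1\|-\|y_0\|\big|+\eta M .$$

By (3) the leading term is optimal. The bound does not depend on the accuracy $\mu$.

**Theorem 2.** *Assume A1 and A2. Let $y_0\in X\cap C^\infty(\overline\Omega)^2$ vanish on $\partial\Omega$, let $\alpha\ge0$, and let $\phi_1,\phi_2:X\to\mathbb R$ be convex and bounded on bounded sets. Set*

$$\mathcal S(R)=\sup_{\|z\|\le R}\phi_1(z)+\sup_{\|z\|\le R}\phi_2(z).$$

*(i) For every $r>0$,*

$$\lim_{T\to\infty}\ \liminf_{\nu\to0}\ \mathcal J_\nu(T,r^2/T)=\mathcal S(\|y_0\|+r).$$

*(ii) If $\phi_1$ and $\phi_2$ are positively homogeneous of degree two, then for every $T>0$,*

$$\lim_{\gamma\to\infty}\ \liminf_{\nu\to0}\ \gamma^{-1}\mathcal J_\nu(T,\gamma)=\max\{T\,\mathcal S(1)-\alpha,\,0\}.$$

*Both statements also hold with $\limsup$ in place of $\liminf$.*

### 2.3 Two transformations of trajectories

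**Lemma 1.** *Let $y$ be regular with values in $X$, and assume that $\operatorname{curl}\mathcal E(y)=0$ in $\Omega_3$. Then $(y,u)$ is a trajectory for some $u$ with $\|u(t)\|\le C\|\mathcal E(y)(t)\|$, where $C$ depends only on $\Omega$ and $\sigma$.*

*Proof.* In $\Omega_3$ write $\mathcal E(y)=\nabla q$, with $q$ of mean zero. Take $\chi\in C_c^\infty(\Omega_3)$ equal to $1$ on $\Omega_4$, and set $u=\mathcal E(y)-\nabla(\chi q)$. The bound follows from Poincaré's inequality. ∎

The next lemma uses a boundary cut-off in the manner of Kato [10].

**Lemma 2.** *Let $(y,u)$ be a trajectory, and let $\bar y$ be regular with values in $X$. There exist trajectories $(y_\delta,u_\delta)$ converging to $(y,u)$ in $L^\infty(0,T;X\times U)$, such that $y_\delta=\bar y$ in a neighborhood of $\partial\Omega$ independent of $t$. Moreover, $y_\delta(t)=y(t)$ whenever $\bar y(t)=y(t)$.*

*Proof.* Let $\psi$ and $\bar\psi$ be the stream functions, and let $\chi\in C_c^\infty(-1,1)$ equal $1$ near $0$. Define $y_\delta$ by the stream function $\psi+\chi(d/\delta)(\bar\psi-\psi)$.

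In the layer $\{d<\delta\}$, the field $y_\delta$ and its tangential and time derivatives are bounded. Its normal component is $O(\delta)$, and its normal derivative is $O(1/\delta)$. Hence $\dot y_\delta+y_\delta\cdot\nabla y_\delta$ is bounded there. It differs from $\dot y+y\cdot\nabla y$ by a field supported in the layer, of norm $O(\sqrt\delta)$. We add this field to $u$. ∎

## 3 Bringing the flow to rest without raising its energy

Let $K\zeta\in X$ be the velocity with vorticity $\zeta$, and set $E(\zeta)=\|K\zeta\|^2$. We equip $\mathcal Z=\{\zeta\in L^\infty(\Omega):|\zeta|\le1\}$ with the weak-$*$ topology. This space is compact and metrizable, and $K$ is continuous from $\mathcal Z$ to $C(\overline\Omega)^2$. Hence there exists $E_0>0$ such that the stream function $\psi$ of $K\zeta$ satisfies

$$\|\psi\|_\infty\le\sigma^2/4\qquad\text{whenever }\zeta\in\mathcal Z,\ E(\zeta)\le E_0.\tag{4}$$

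Fix $M_0\in(0,1]$ such that $|\zeta|\le M_0$ implies $E(\zeta)\le E_0$. In this section, $C$ depends only on $\Omega$ and $\sigma$.

**Proposition 1.** *For every $\delta>0$ there exists $T^\delta$ with the following property. For every smooth $y_0\in X$ with $|\operatorname{curl}y_0|\le M_0$, there is a trajectory on $[0,T^\delta]$ from $y_0$ to $0$ such that*

$$\|u(t)\|\le\delta,\qquad\|y(t)\|^2\le\|y_0\|^2+\delta .$$

It suffices to prove these bounds with $C\delta$ in place of $\delta$, for a fixed $\delta\le1$.

### 3.1 A controlled vorticity equation

A *maneuver* of duration $t_*$ is a triple

$$k_+,k_-\in C_c^\infty\big((0,t_*)\times\{0<d<3\sigma\}\big),\qquad V\in C_c^\infty\big((0,t_*);\mathbb R^2\big),$$

with $0\le k_\pm\le\delta$ and $|V|,|\dot V|\le\delta$. Set $y_V=\nabla^\perp\big(\chi_1(V_1x_2-V_2x_1)\big)$. This field equals $V$ on $\overline{\Omega_1}$. Consider the equation

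$$\partial_t\zeta+(K\zeta+y_V)\cdot\nabla\zeta=k_+(1-\zeta)-k_-(1+\zeta).\tag{5}$$

Yudovich's method [16] applies to (5). Indeed, the bound $|\zeta|\le1$ is preserved along characteristics. In the energy estimate for the difference of two solutions, the terms containing $y_V$ and $k_\pm$ are bounded by a multiple of the energy of the difference, after integration by parts.

Thus (5) has a unique solution in $C([0,t_*];\mathcal Z)$ for each datum in $\mathcal Z$. By compactness and uniqueness, this solution depends continuously on the datum. As for the Euler equations, it is smooth if the datum is smooth. The zero maneuver gives the Euler flow, which we denote by $\mathcal U_t$.

For smooth data put $y=K\zeta+y_V$. Then

$$\operatorname{curl}\mathcal E(y)=k_+(1-\zeta)-k_-(1+\zeta)+(\partial_t+y\cdot\nabla)\operatorname{curl}y_V .$$

This function is bounded by $C\delta$ and vanishes in $\Omega_3$. By Lemma 1 we obtain a trajectory with

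$$\|u\|\le C\delta,\qquad\|y\|^2\le E(\zeta)+C\delta.\tag{6}$$

### 3.2 Absence of energy wells

**Lemma 3.** *Let $\zeta_0\in\mathcal Z$ with $E(\zeta_0)\le E_0$, and let $\eta>0$. There is a maneuver starting from $\zeta_0$ along which $E<E(\zeta_0)+\delta$, and at the end of which $E<\eta$.*

*Proof.* Let $\mathcal R$ be the closure of the set of states reached from $\zeta_0$ by maneuvers along which $E<E(\zeta_0)+\delta$. By continuous dependence, a maneuver which starts in $\mathcal R$ and respects this bound ends in $\mathcal R$.

Let $E_*\le E(\zeta_0)$ be the minimum of $E$ on the compact set $\mathcal R$, and let $\mathcal M$ be the set of minimizers. We have to show that $E_*=0$. Since the Euler flow conserves energy, $\mathcal U_t\mathcal M\subset\mathcal M$ for $t\ge0$.

*Step 1: minimizers are at rest near the wall.* Let $\zeta\in\mathcal M$, with stream function $\psi$. When $V=0$, equation (5) gives

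$$\frac12\frac{dE}{dt}=\int_\Omega\psi\,\big[k_+(1-\zeta)-k_-(1+\zeta)\big].$$

The products $\psi(1\mp\zeta)$ are weakly continuous in time, uniformly over maneuvers. No short maneuver can lower $E$. Hence $\psi(1-\zeta)\ge0$ and $\psi(1+\zeta)\le0$ almost everywhere in $\{d<3\sigma\}$. In that region we therefore have

$$\Delta\psi=1\ \text{ where }\psi>0,\qquad\Delta\psi=-1\ \text{ where }\psi<0 .$$

We now use the nondegeneracy argument for the obstacle problem [3]. Suppose that $\psi(x_0)>0$ and $d(x_0)<2\sigma$. The function $\psi-|x-x_0|^2/4$ is harmonic in $\{\psi>0\}\cap B(x_0,\sigma)$ and positive at $x_0$. At a boundary point of this set, either $\psi=0$ or $|x-x_0|=\sigma$. By (4), the function is nonpositive there, which contradicts the maximum principle.

The same argument applies to $-\psi$. Thus

$$\operatorname{supp}\psi\subset\overline{\Omega_2}\qquad\text{for every }\zeta\in\mathcal M.\tag{7}$$

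In particular, $t\mapsto\mathcal U_t\zeta$, extended by zero, solves the Euler equations in the whole plane.

*Step 2: minimizers can be translated.* Choose a maneuver with $k_\pm=0$ such that $\xi(t)=\int_0^tV$ satisfies $|\xi|\le\sigma$ and $\xi(t_*)=\sigma e_1$. Let $\zeta\in\mathcal M$.

By (7), the stream function of $\mathcal U_t\zeta$, translated by $\xi(t)$, is supported in $\overline{\Omega_1}$, where $y_V=V$. Hence $(\mathcal U_t\zeta)(x-\xi(t))$ solves (5), and its energy is constantly $E_*$. Denoting by $\mathcal T$ the translation by $\sigma e_1$, we obtain

$$\mathcal T\,\mathcal U_{t_*}\mathcal M\subset\mathcal M .$$

All Euler orbits in $\mathcal M$ are solutions in the plane, where the flow commutes with translations by uniqueness. By induction, $\mathcal T^n\mathcal U_{nt_*}\zeta\in\mathcal M$ for every $n$. So both $\mathcal U_{nt_*}\zeta$ and its translate by $n\sigma e_1$ are supported in $\Omega$. For $n\sigma>\operatorname{diam}\Omega$ this forces $\mathcal U_{nt_*}\zeta=0$, and therefore $E_*=0$. ∎

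### 3.3 Return to rest

A flow of small energy can be swept out of the domain, as in Coron's return method [5].

**Lemma 4.** *There exist $\eta>0$ and $t_1\ge1$, depending on $\delta$, with the following property. Every smooth $y_0\in X$ with $|\operatorname{curl}y_0|\le1$ and $\|y_0\|^2<\eta$ is joined to $0$ in time $t_1+1$ by a trajectory with $\|u(t)\|+\|y(t)\|\le C\delta$.*

*Proof.* Fix $t_1\ge1$ and a smooth path $\xi$ with $\xi(0)=\dot\xi(0)=0$ and $|\dot\xi|,|\ddot\xi|\le\delta$, such that $|\xi|\ge\operatorname{diam}\Omega+2$ on $[t_1,t_1+1]$.

Let $\psi_0$ be the stream function of $y_0$, and let $z$ be the Euler solution in $\mathbb R^2$ with $z(0)=\nabla^\perp(\chi_1\psi_0)$. The conservation laws give

$$\|z\|\le C\sqrt\eta,\qquad\|\nabla z\|+\|\operatorname{curl}z\|_\infty\le C .$$

By interpolation, $\|z\|_\infty\le C\eta^{1/4}$. For small $\eta$ we thus have $\|z\|_\infty\le\min\{\delta,1/(t_1+1)\}$. By the compactness of $\mathcal Z$, we also have $\|y_0\|_\infty\le\delta$.

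The field $\dot\xi(t)+z(t,x-\xi(t))$ solves the Euler equations. Its vorticity vanishes in $\Omega$ for $t\in[t_1,t_1+1]$. Let $\Psi$ be a stream function of this field on $\Omega$, with $\Psi(0)=\chi_1\psi_0$ and with mean constant in time. Since $\|\dot z\|\le\|z\|_\infty\|\nabla z\|$, we have

$$\|\Psi\|_{W^{1,\infty}}+\|\partial_t\Psi\|_{H^1}\le C\delta,\qquad\|\Psi\|_{H^2}\le C .$$

Let $a$ be a fixed smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define $y$ by the stream function

$$a(t-t_1)\,\chi_1\Psi(t)+a(t)\,(1-\chi_1^2)\,\psi_0 .$$

Then $y(0)=y_0$ and $y(t_1+1)=0$. The unforced vorticity equation holds in $\Omega_1$. Finally, $\|y\|_\infty+\|\dot y\|\le C\delta$ and $\|\nabla y\|\le C$, so that $\|\mathcal E(y)\|\le C\delta$. Lemma 1 concludes the proof. ∎

*Proof of Proposition 1.* Take $\eta$ from Lemma 4. For a given maneuver, the conclusion of Lemma 3 is an open condition on $\zeta_0$. Finitely many maneuvers therefore cover the compact set $\{\zeta\in\mathcal Z:E(\zeta)\le E_0\}$. We apply one of them to $\operatorname{curl}y_0$, use (6), continue with Lemma 4, and then remain at rest. ∎

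## 4 Replacing a force by a glider

### 4.1 Forces generated by closed tracks

Let $X_\omega$ be the closure in $U$ of the restrictions of the fields of $\mathcal D$, and let $\Pi$ be the orthogonal projection of $U$ onto $X_\omega$. Replacing $u$ by $\Pi u$ does not change $\mathbb P(\mathbf 1_\omega u)$.

A *track* is a smooth unit-speed curve $c:\mathbb R\to\omega$, possibly with self-intersections. We denote its positively oriented unit normal by $N$. For an $L$-periodic track and $\varphi\in\mathcal D$, set

$$\langle F_c,\varphi\rangle=\frac1L\int_0^Lc'\cdot\nabla\varphi(c)\,c'\,ds=-\frac1L\int_0^Lc''\cdot\varphi(c)\,ds .$$

Since $c''$ is normal to the curve, only the normal trace of $\varphi$ occurs. A partition of unity and the divergence theorem bound this expression by a multiple of $\|\varphi\|_{L^2(\omega)}$. It therefore defines an element $F_c\in X_\omega$. If $c$ is a circle bounding a disc in $\omega$, then $F_c=0$.

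**Lemma 5.** *There exists $\kappa>0$ such that every $F\in X_\omega$ with $\|F\|\le\kappa$ is a limit of elements $F_c$.*

*Proof.* Let $\mathcal F$ be the closure of the set of all $F_c$. Given two closed tracks, choose a third one which runs along a piece of each, and insert $n_1$ and $n_2$ full laps of the first two. Letting $n_1,n_2\to\infty$ in a suitable ratio gives any convex combination of their forces. Hence $\mathcal F$ is convex.

Let $\varphi\in X_\omega$, and suppose that $\Lambda=\sup_c\langle F_c,\varphi\rangle$ is finite. Averaging over small translations of a track shows that the same upper bound holds locally for the mollifications of $\varphi$. Small thin ellipses with major axis along a unit vector $e$ then give $e\cdot\nabla\varphi\,e\le\Lambda$ in the sense of distributions. The symmetric gradient $\nabla^s\varphi$ is trace-free, so its operator norm is at most $\Lambda$.

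By Korn's inequality [4], $\varphi\in H^1(\omega)^2$ and $\|\varphi\|_{H^1}\le C(\|\varphi\|+\|\nabla^s\varphi\|)$. The normal trace of $\varphi$ on $\partial\Omega$ vanishes. By A1, no nonzero rigid motion is tangent to $\partial\Omega$. The usual compactness argument then gives $\|\varphi\|\le C\|\nabla^s\varphi\|$.

Thus $\kappa\|\varphi\|\le\Lambda$ for some $\kappa>0$ independent of $\varphi$. The Hahn–Banach theorem concludes the proof. ∎

**Proposition 2.** *Let $(y,u)$ be a trajectory on $[0,T]$. Let $\rho\ge0$ be a Lipschitz function which vanishes near $0$ and $T$ and is positive on a compact interval $J$. Assume that $u=0$ outside $J$, and that $\|u(t)\|\le\kappa\rho(t)^2$ on $J$. Set*

$$\beta=\dot\rho+\mathbf 1_J\,\langle u,y\rangle/\rho .$$

*Then for every $\eta>0$ there is a trajectory $(\tilde y,\tilde u)$ such that*

$$\tilde y(0)=y(0),\qquad\|\tilde y(T)-y(T)\|_{C^1}\le\eta,\qquad\|\tilde u\|_{L^2}\le\|\beta\|_{L^2(0,T)}+\eta .$$

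Here $\rho^2$ will be the energy of the glider. Since $2\rho\beta=\frac d{dt}(\|y\|^2+\rho^2)$, nothing is paid while the total energy is constant. The rest of the section proves the proposition, with $5\eta$ in place of $\eta$ in the last bound.

### 4.2 The path of the glider

**Preparation.** Set $F=\Pi u/\rho^2$ on $J$ and $F=0$ elsewhere. Then $\|F\|\le\kappa$ and

$$\beta=\dot\rho+\rho\langle F,y\rangle.\tag{8}$$

Choose a compact interval $I\subset(0,T)$ whose interior contains $\operatorname{supp}\rho$. We make three successive approximations.

1. By Lemma 2, with $\bar y$ a time-dependent multiple of $y$, we arrange that $y$ vanishes in a layer along the wall for $t\in I$. The values $y(0)$ and $y(T)$ are unchanged. Fix a small circle $c_0$ in this layer.

2. By Lemma 5, we approximate $F$ in $L^2(0,T;X_\omega)$ by a step function with values $F_{c_j}$ on finitely many intervals $I_j$. We take $c_j=c_0$ outside $J$, and also near the finitely many times at which $y$ is not smooth.

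3. We approximate $b=\rho\exp\int_0^t\langle F,y\rangle$ in $H^1$ by a smooth nonnegative function, positive on $J$ and supported in the interior of $I$. We redefine $\rho$ by the same formula, and $\beta$ by (8).

We keep the notation for the new objects. If the approximations are close enough, the norm of $\beta$ has increased by at most $\eta$, and

$$\|\Pi u-\rho^2F\|_{L^2}\le\eta.\tag{9}$$

**Motion along the track.** For each $j$, fix a smooth arc in $\omega$ leading from $c_j$ to $c_{j+1}$ and coinciding with them near its ends. For small $\varepsilon>0$ we define a track $c$ and a position $S(t)$, $t\in I$, by

$$\varepsilon\dot S=\rho_\varepsilon:=b\,e^{\lambda},\qquad\dot\lambda=c''(S)\cdot y(t,c(S)),\tag{10}$$

starting on $c_0$ with $\lambda=0$. The point $c(S)$ runs around $c_j$ during $I_j$. It takes the connecting arc at its first opportunity after the end of $I_j$.

The derivatives of $c$ are bounded independently of $\varepsilon$, and $c$ stays in a fixed compact subset of $\omega$. The functions $\lambda$ and $\rho_\varepsilon$ are uniformly Lipschitz. Changes of track occur only where $b>0$, so each of them takes a time $O(\varepsilon)$.

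Let $q(t,s)$ be smooth, and periodic in $s$ with mean $\bar q(t)$. On any time interval where $b$ is bounded below, integration by parts gives

$$\int q(t,S(t))\,dt=\int\bar q(t)\,dt+O(\varepsilon).\tag{11}$$

Applying this to $q=c_j''\cdot y(t,c_j)$, we find that $\lambda\to-\int_0^t\langle F,y\rangle$ uniformly. Hence, uniformly in time,

$$\rho_\varepsilon\to\rho,\qquad\beta_\varepsilon:=\dot\rho_\varepsilon-\rho_\varepsilon\,c''(S)\cdot y(t,c(S))=\dot b\,e^\lambda\to\beta.\tag{12}$$

**Coordinates carried by the flow.** Let $\Xi_0(s,n)=c(s)+z_0(s,n)N(s)$, where $z_0(s,0)=0$ and $z_0$ is chosen so that $\det D\Xi_0=1$. Fix $r_0>0$, independent of $\varepsilon$, such that $\Xi_0$ maps each box

$$Q_t=\{|s-S(t)|\le r_0,\ |n|\le r_0\}$$

diffeomorphically into a fixed compact subset of $\omega$. We also require that boxes along $c_0$ are mapped into the layer where $y=0$.

We claim that there are smooth maps $\Xi(t,\cdot)$ on $Q_t$ such that

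$$\det D\Xi=1,\quad\partial_t\Xi=y(t,\Xi),\quad\Xi(t,S(t),0)=c(S(t)),\quad\|\Xi-\Xi_0\|_{C^k(Q_t)}\le C_k\varepsilon.\tag{13}$$

While the box lies along $c_0$, take $\Xi=\Xi_0$. The remaining times lie in the interior of finitely many fixed compact intervals on which $y$ is smooth and $b>0$. On each of these, let $\mathsf t(s)$ be the inverse function of $S$. By (10),

$$\mathsf t'=\varepsilon/\rho_\varepsilon,\qquad\frac d{ds}\log\rho_\varepsilon(\mathsf t(s))=\mathsf t'\,\big(\dot b/b+c''\cdot y\big).$$

By induction, all derivatives of $\mathsf t$ are $O(\varepsilon)$. Let $\Phi_{t,t'}$ be the flow of $y$ from time $t'$ to time $t$. The map

$$(s,z)\mapsto\Phi_{t,\mathsf t(s)}\big(c(s)+zN(s)\big)$$

has a Jacobian determinant independent of $t$, because the flow preserves area. This determinant is $1-z\,c''\cdot N-\mathsf t'\,y\cdot c'$, with $y$ evaluated at $(\mathsf t(s),c+zN)$. We substitute $z=z(s,n)$, with $z(s,0)=0$, so as to make the determinant equal to $1$.

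This defines $\Xi$, and (13) follows because $t-\mathsf t(s)=O(\varepsilon)$ on $Q_t$. The two definitions agree on their overlaps, where $y=0$ near the box.

### 4.3 The velocity of the glider

Fix $\ell\in(0,r_0/2)$, and $h\in C_c^\infty(-\ell,\ell)$ with $h\ge0$ and $\int2h=1$. From now on, the constants in $O(\cdot)$ may depend on $h$, but not on $\varepsilon$ or $t$. Put $a=s-S(t)$. The glider is the image under $\Xi$ of the set

$$\mathcal N=\{|n|<\varepsilon^2h(a)\},$$

whose area is $\varepsilon^2$.

Let $\chi\in C_c^\infty(-r_0,r_0)$ be even and equal to $1$ on $[-r_0/2,r_0/2]$, and let $\delta>0$ be small. Define $g(a,n)$, odd in $n$, as follows. For $n\ge0$ put $m=n-\varepsilon^2h(a)$ and

$$g=\begin{cases}n,&m\le0,\\ \varepsilon^2h(a)\chi(n)+\chi(a)\,m\,\chi(m/\delta),&m\ge0.\end{cases}$$

This function is smooth and compactly supported. Indeed, for $|a|<r_0/2$ it equals $n$ near $\{|n|\le\varepsilon^2h(a)\}$. For $|a|>\ell$ it equals $\chi(a)\,n\,\chi(n/\delta)$.

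Set $w=(\partial_ng,-\partial_ag)$, and define $v$ by

$$v\circ\Xi=\dot S\,D\Xi\,w .$$

Extended by zero, $v$ is smooth, solenoidal and compactly supported in $(0,T)\times\omega$. Adding $v$ to $y$ changes the acceleration by

$$A=\dot v+y\cdot\nabla v+v\cdot\nabla y+v\cdot\nabla v .$$

A particle path of $y+v$ has the form $\Xi(t,s(t),n(t))$, with $(\dot s,\dot n)=\dot S\,w$. Differentiating twice gives

$$A\circ\Xi=\ddot S\,D\Xi\,w+2\dot S\,\nabla y\,D\Xi\,w+\dot S^2\Big[D^2\Xi(w,w)+D\Xi\,\big((w-e_1)\cdot\nabla\big)w\Big].\tag{14}$$

Both $\dot S$ and $\ddot S$ are $O(1/\varepsilon)$. We examine (14) in three regions.

**The sheets $0<|n|-\varepsilon^2h(a)<r_0\delta$.** By symmetry, consider $n>0$. There $w$ is a smooth function of $(a,m/\delta)$, with bounds independent of $\delta$. A direct computation gives

$$(w-e_1)\cdot\nabla m=-\chi'(a)\,m\,\chi(m/\delta)=O(\delta).$$

Hence $((w-e_1)\cdot\nabla)w$, and therefore $A$, are bounded independently of $\delta$. The sheets have area $O(\delta)$. We choose $\delta=\delta(\varepsilon)$ so small that they contribute at most $\varepsilon$ to each of the integral norms below.

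**Inside the glider.** Here $w=e_1$, so that $A\circ\Xi$ equals

$$A_{\rm in}=\ddot S\,\Xi_s+2\dot S\,\nabla y\,\Xi_s+\dot S^2\,\Xi_{ss}.$$

Introduce its rescaled components on the line $n=0$:

$$\Gamma(t,s)=\varepsilon A_{\rm in}\cdot\Xi_s,\qquad\pi(t,s)=\varepsilon^2A_{\rm in}\cdot\Xi_n .$$

The function $\pi$ and its $s$-derivatives are bounded. Since $c''\cdot c'=0$, (13) shows that $\Xi_{ss}\cdot\Xi_s=O(\varepsilon)$ in $C^1$ on $n=0$. Thus $|\partial_s\Gamma|\le C_0$, where $C_0$ is independent of $\varepsilon$, $\ell$ and $h$.

We compute $\Gamma$ at the center $s=S(t)$. Along $c_0$ we have directly $\Gamma=\dot\rho_\varepsilon=\beta_\varepsilon$. At the other times $\rho_\varepsilon$ is bounded below. Differentiating $\Xi(t,S(t),0)=c(S(t))$ once and twice gives

$$\Xi_s=c'-y/\dot S,\qquad A_{\rm in}=\ddot S\,c'+\dot S^2c''+O(1).$$

Therefore $\Gamma(t,S(t))=\dot\rho_\varepsilon-\rho_\varepsilon\,c''\cdot y+O(\varepsilon)$, and

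$$|\Gamma(t,s)|\le|\beta_\varepsilon(t)|+C_0\ell+O(\varepsilon)\qquad\text{for }|a|\le\ell.\tag{15}$$

The large normal acceleration is supplied by a pressure. Let $g^0$ be the Lipschitz function obtained from $g$ by deleting the term containing $\delta$, and set

$$P\circ\Xi=\varepsilon^{-2}\pi(t,s)\,g^0(a,n).$$

In $\mathcal N$ we have $g^0=n=O(\varepsilon^2)$, so that

$$(A-\nabla P)\cdot\Xi_n=O(1),\qquad(A-\nabla P)\cdot\Xi_s=\Gamma/\varepsilon+O(1).$$

The matrix $D\Xi$ is orthogonal up to $O(\varepsilon)$ in $\mathcal N$. Let $f$ be equal to $A-\nabla P$ in the glider and to zero elsewhere. We take $\ell\le\eta/C_0$. Since the glider has area $\varepsilon^2$, (15) yields

$$\|f(t)\|\le|\beta_\varepsilon(t)|+\eta+O(\varepsilon),\qquad\|f(t)\|_{L^1}=O(\varepsilon).\tag{16}$$

**Outside the glider and the sheets.** For $\pm n>0$ we have $w=\varepsilon^2w^\pm$, where $w^\pm=\pm(h\chi',-h'\chi)$ and $\chi=\chi(n)$. Also $P\circ\Xi=\pm\pi h\chi$. By (14), $A-\nabla P=G+O(\varepsilon)$ in this region, where

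$$G\circ\Xi=-\rho_\varepsilon^2\,D\Xi\,\partial_aw^\pm\mp D\Xi^{-\top}\nabla(\pi h\chi)\qquad\text{for }\pm n>0 .$$

We use this formula on the whole box, and extend $G$ by zero in space and time. The field $G(t)$ is piecewise $C^1$, with uniform bounds and a jump along a single arc. It is thus bounded in $L^\infty\cap BV$. Consequently **all the fields $G(t)$ lie in one compact subset of $U$**, independent of $\varepsilon$.

Collecting the three regions, we obtain

$$\|A-\nabla P-f-G\|=O(\varepsilon),\tag{17}$$

$$\|v\|_{L^1}=O(\varepsilon),\qquad\|v\|=O(1),\qquad\big\||v|^2\big\|+\|A\|+\|\nabla P\|=O(1/\varepsilon).\tag{18}$$

### 4.4 The mean force

Let $j\ge0$ be an even, smooth, compactly supported kernel of integral $1$. Set $\vartheta=\varepsilon^{3/4}$ and $j_\vartheta=\vartheta^{-1}j(\cdot/\vartheta)$. Convolutions are taken in time. We claim that

$$\Pi(j_\vartheta*G)\to-\rho^2F\qquad\text{in }L^2(0,T;U).\tag{19}$$

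Let $\varphi\in\mathcal D$. By (16) and (17), $\langle G,\varphi\rangle=\langle A,\varphi\rangle+O(\varepsilon)$. Writing $A$ in divergence form and using (18), we find

$$\langle G,\varphi\rangle=\frac d{dt}\langle v,\varphi\rangle-\rho_\varepsilon^2\int2h(a)\,\big(c'\cdot\nabla\varphi(c)\,c'\big)(S+a)\,da+O(\varepsilon).$$

After convolution with $j_\vartheta$, the first term is $O(\varepsilon/\vartheta)$.

Let $t$ be interior to one of the intervals of the step function $F$. If $b(t)>0$, then by (11) and (12) the convolution of the second term tends to $-\rho^2\langle F,\varphi\rangle$. If $b(t)=0$, it tends to zero, which is the same value.

This proves weak convergence in $X_\omega$ for almost every $t$. Compactness makes the convergence strong, and dominated convergence gives (19).

### 4.5 Removal of the oscillations

The field $G$ is not small, so its oscillating part cannot be paid for. We let the surrounding fluid respond to it by solving the Euler equations exactly. No force is then created outside $\omega$.

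By compactness, we can mollify $G$ in space at a fixed scale to obtain a field $H$, supported in $\omega$, with $\|G(t)-H(t)\|\le\eta$. This field is smooth in $(t,x)$ and bounded in every spatial $C^k$-norm.

Since $j$ is even, $j$ minus the Dirac mass is the second derivative of a compactly supported Lipschitz function $\mathsf k$. Set $W=\vartheta^2\,\mathsf k_\vartheta*H$, where $\mathsf k_\vartheta=\vartheta^{-1}\mathsf k(\cdot/\vartheta)$. Then $W$ vanishes near $t=0$ and $t=T$, and in every spatial $C^k$-norm,

$$\ddot W=j_\vartheta*H-H,\qquad\dot W=O(\vartheta),\qquad W=O(\vartheta^2).$$

Let $y'$ be the Euler solution with initial state $y(0)$ and control $u+\ddot W$. Put $Z=\mathbb PW$ and

$$\hat y=y+\dot Z-\mathbb P(y\cdot\nabla Z+Z\cdot\nabla y).$$

The terms of order $\vartheta$ cancel in $\mathcal E(\hat y)$, so that $\mathcal E(\hat y)=\mathcal E(y)+\ddot Z+O(\vartheta^2)$ in every $H^k$. The stability of smooth solutions gives

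$$y'=y+\dot Z+O(\vartheta^2)\qquad\text{in }C^3(\overline\Omega).\tag{20}$$

Let $\Phi$ and $\Phi'$ be the flows of $y$ and $y'$ from time $0$. By (20),

$$\frac d{dt}\big(\Phi'-Z\circ\Phi'\big)=y\circ\Phi'+O(\vartheta^2)\qquad\text{in }C^2 .$$

Gronwall's lemma gives $\Phi'-\Phi=O(\vartheta^2)$ in $C^2$. The area-preserving map $\Theta=\Phi'\circ\Phi^{-1}$ satisfies $\partial_t\Theta+D\Theta\,y=y'\circ\Theta$. Hence

$$\|\Theta-\mathrm{id}\|_{C^2}=O(\vartheta^2),\qquad\|\partial_t\Theta\|_{C^1}=O(\vartheta).\tag{21}$$

We now transport the glider by $\Theta$. Define

$$\tilde v\circ\Theta=D\Theta\,v,\qquad\tilde P\circ\Theta=P,\qquad\tilde y=y'+\tilde v .$$

The field $\tilde v$ is solenoidal. For small $\varepsilon$, both $\tilde v$ and $\tilde P$ are compactly supported in $\omega$.

Let $\tilde A$ be the difference between the accelerations of $\tilde y$ and $y'$. It is supported in $\omega$. The map $\Theta$ sends the particle paths of $y$ to those of $y'$, and the paths of $y+v$ to those of $\tilde y$. Differentiating twice and subtracting, we get

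$$\tilde A\circ\Theta=D\Theta\,A+2D\partial_t\Theta\,v+D^2\Theta(2y+v,v).$$

By (18) and (21),

$$\big\|(\tilde A-\nabla\tilde P)\circ\Theta-(A-\nabla P)\big\|=O(\vartheta+\vartheta^2/\varepsilon)=O(\sqrt\varepsilon).\tag{22}$$

The pair $(\tilde y,\tilde u)$, with $\tilde u=\Pi(u+\ddot W+\tilde A)$, is a trajectory. We have $\Pi\nabla\tilde P=0$. By compactness, $G\circ\Theta^{-1}-G\to0$ in $U$, uniformly in time. Using (17), (19) and (22), we obtain in $L^2(0,T;U)$

$$\tilde u=(\Pi u-\rho^2F)+\Pi(f\circ\Theta^{-1})+\Pi(G-H)+\Pi\,j_\vartheta*(H-G)+o(1).$$

By (9), (12) and (16), $\limsup_{\varepsilon\to0}\|\tilde u\|_{L^2}\le\|\beta\|_{L^2}+\eta+3\eta\sqrt T$. We could have imposed $C_0\ell\le\eta/(2\sqrt T)$ and $\|G-H\|\le\eta/(2\sqrt T)$ in the choices above. Doing so, and returning to the original $\beta$, we get the required bound for small $\varepsilon$.

Finally, $\tilde y(0)=y(0)$, and (20) gives $\tilde y(T)=y'(T)\to y(T)$ in $C^1$. This completes the proof of Proposition 2. ∎

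## 5 The optimal cost and the optimal peak

### 5.1 Proof of Theorem 1

By rescaling, we may assume that $M=M_0$. It suffices to obtain the error $C\eta$ for $\eta\le1/8$, with $C$ depending only on $\Omega$ and $\sigma$.

Let $\delta=\eta^3$, and let $t_2$ be the time given by Proposition 1 for the parameter $\min\{\delta,\kappa\delta\}$. Let $T\ge t_2/\eta$ and $t_1=\eta T$. Put $R_i=(\|y_i\|^2+2\delta)^{1/2}$ for $i=0,1$. We build a trajectory and a function $\rho$ in five phases.

1. On $[0,t_1]$, let $y_0$ evolve freely. Its energy and its vorticity bound are preserved. Let $\rho=0$ on $[0,t_1/2]$, and then let $\rho$ increase linearly to $\sqrt{2\delta}$. This phase contributes $4\delta/t_1$ to $\int\beta^2$.

2. On $[t_1,t_1+t_2]$, bring the fluid to rest by Proposition 1, and set $\rho^2=R_0^2-\|y\|^2$. Then $\rho^2\ge\delta$, so that $\|u\|\le\kappa\rho^2$. Moreover, $\beta=0$.

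3. On $[t_1+t_2,T-t_1-t_2]$, keep $y=u=0$, and let $\rho$ vary linearly from $R_0$ to $R_1$.

The last two phases are the time reversals of phases 2 and 1, constructed from the state $-y_1$. The trajectory thus ends at $y_1$.

Since $|R_1-R_0|\le\big|\|y_1\|-\|y_0\|\big|$, we have

$$T\int_0^T\beta^2dt\le\frac{8\delta}{\eta}+\frac{(R_1-R_0)^2}{1-4\eta}\le\Big(\big|\|y_1\|-\|y_0\|\big|+C\eta\Big)^2 .$$

We conclude by Proposition 2, with $J=[t_1,T-t_1]$ and with tolerance $\min\{\mu,\eta/\sqrt T\}$. ∎

### 5.2 Proof of Theorem 2

**Upper bounds.** In case (i), the inequality (2) gives $\mathcal J_\nu(T,r^2/T)\le\mathcal S(\|y_0\|+r)$. In case (ii), a control with $\|u\|_{L^2}^2=\gamma'\le\gamma$ yields at most

$$\mathcal S(1)\big(\|y_0\|+\sqrt{\gamma'T}\big)^2-\alpha\gamma' .$$

Both bounds are uniform in $\nu$.

**From Euler to Navier–Stokes.** Let $(y,u)$ be a trajectory starting from $y_0$. Apply Lemma 2 with $\bar y(t)=y_0$. After an arbitrarily small change of $(y,u)$, the field $y$ vanishes on $\partial\Omega$ at all times and still starts from $y_0$.

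Let $y_\nu$ be the no-slip Navier–Stokes solution with the same initial state and the same control. Then

$$\frac12\frac d{dt}\|y_\nu-y\|^2\le\|\nabla y\|_\infty\|y_\nu-y\|^2+\nu\|\Delta y\|\,\|y_\nu-y\| .$$

Hence $y_\nu\to y$ in $C([0,T];X)$. The rewards are continuous, being convex and locally bounded. So $\liminf_{\nu\to0}\mathcal J_\nu(T,\gamma)$ is at least the payoff of any trajectory from $y_0$ with $\|u\|_{L^2}^2<\gamma$.

**Lower bounds.** Let $z_1,z_2\in\mathcal D$ have the same norm $R$. Let $M$ be strictly larger than the sup-norms of the vorticities of $y_0$, $z_1$ and $z_2$. Let $\theta\in(0,1/2)$ and $\tau=(1-\theta)T$, and assume that $\theta MT\ge T_\eta$.

We apply Theorem 1 on $[0,\tau]$ with target $z_1$. We apply it again on $[\tau,T]$, from the state actually reached, with target $z_2$. This gives trajectories for which $y(\tau)$ and $y(T)$ are arbitrarily close to $z_1$ and $z_2$, and

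$$T\|u\|_{L^2}^2\le\frac{\big(\big|R-\|y_0\|\big|+\eta M\big)^2}{1-\theta}+\frac{4\eta^2M^2}{\theta}.\tag{23}$$

By convexity, the suprema defining $\mathcal S(R)$ can be taken over the sphere of radius $R$, in which the fields of $\mathcal D$ are dense.

For (i), take $R$ slightly smaller than $\|y_0\|+r$, and choose $z_1,z_2$ with $\phi_1(z_1)+\phi_2(z_2)$ close to $\mathcal S(\|y_0\|+r)$. Choose $\theta$, and then $\eta$, so that the right-hand side of (23) is smaller than $r^2$. The construction applies for all large $T$, and the running cost is at most $\alpha r^2/T$. This proves (i).

For (ii), the zero control gives the lower bound $0$. Fix $\theta'\in(0,1)$ and unit fields $\hat z_1,\hat z_2\in\mathcal D$. Take $R^2=(1-\theta')\gamma T$ and $z_i=R\hat z_i$. For large $\gamma$ we may take $M=CR$, with $C$ independent of $\gamma$.

For $\theta$ and then $\eta$ small, (23) gives $\|u\|_{L^2}^2<\gamma$ for all large $\gamma$. The payoff divided by $\gamma$ is then, up to an arbitrarily small error, at least

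$$(1-\theta')\,T\,\big(\phi_1(\hat z_1)+\phi_2(\hat z_2)\big)-\alpha .$$

Optimizing over $\hat z_1,\hat z_2$ and letting $\theta'\to0$ proves (ii). ∎

### 5.3 Illustrations and comments

**Peak of the local kinetic energy.** Let $\mathcal O\subset\Omega$ be any nonempty open set, possibly small and far from $\omega$. Take $\alpha=0$, $\phi_2=0$ and $\phi_1(y)=\int_{\mathcal O}|y|^2$, which is the type of reward used in [8] for the Burgers equation. Then $\mathcal S(R)=R^2$.

The two limits in Theorem 2 are $(\|y_0\|+r)^2$ and $T$. Neither depends on $\mathcal O$ or on the thickness of $\omega$. Letting $r\to0$ shows that almost all the energy of the initial flow can be focused into $\mathcal O$, by a force near the wall that is arbitrarily small in $L^1(0,T;U)$.

Since $\|y(\tau)\|\le\|y_0\|+r\sqrt{\tau/T}$, the optimal times in case (i) satisfy $\tau/T\to1$ in the same iterated limit.

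**The role of the nonlinearity.** For the Euler equations linearized at rest, the vorticity in $\Omega\setminus\overline\omega$ cannot be changed at any cost. Theorem 1 therefore has no counterpart for that linear system.

**The assumptions.** Theorem 1 is false in a disc. There the angular momentum changes by at most $C\int_0^T\|u\|\,dt$, so a rigid rotation cannot be reversed at small cost. We do not treat control regions that leave part of the wall uncovered. The proof gives no rate for $T_\eta$, and no estimate of how small the viscosity must be.
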